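# A short proof of the approximation theorem for take-or-leave problems under nested knapsack constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a non-separable take-or-leave function of $n$ Boolean variables under nested knapsack constraints. Halman, Kellerer and Strusevich (2018) presented two fully polynomial-time approximation schemes (FPTASs) for this problem, for non-decreasing costs of polynomial growth. We give one short, self-contained proof that achieves both of their running time bounds. It needs the growth condition only for the costs of left items. The proof rests on the observation that the cost-to-go function becomes monotone when divided by a power of the state. We also show that the growth condition on the costs of taken items alone does not yield an FPTAS, unless P = NP.

*Keywords:* Combinatorial optimization; Non-linear Boolean programming; Dynamic programming; Geometric rounding; FPTAS

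## 1. Introduction

In many planning problems, items are examined in a fixed order and each is either taken or left. The price of a decision depends on the weight already accumulated by decisions of the same kind. For example, jobs may be divided between an own machine and a subcontractor, with the cost of a job determined by its completion time.

Let $\alpha_1,\dots,\alpha_n$ be positive integer weights and $0\le d_1\le\dots\le d_n$ integer capacities. Let $f_j$ and $g_j$ be non-negative non-decreasing functions. Writing $x_j=1$ if item $j$ is taken, we study the problem

$$
\begin{aligned}
\text{Minimize}\quad & Z(\mathbf x)=\sum_{j=1}^n f_j\Big(\sum_{i=1}^j\alpha_ix_i\Big)x_j+\sum_{j=1}^n g_j\Big(\sum_{i=1}^j\alpha_i(1-x_i)\Big)(1-x_j)\\
\text{Subject to}\quad & \sum_{j=1}^k\alpha_jx_j\le d_k,\quad 1\le k\le n,\qquad \mathbf x\in\{0,1\}^n .
\end{aligned}\tag{1}
$$

Denote its optimal value by $Z^*$, and put

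$$
A_k=\sum_{j=1}^k\alpha_j\quad(0\le k\le n),\qquad Z^{UB}=\sum_{j=1}^n f_j(d_j)+\sum_{j=1}^n g_j(A_j).
$$

An FPTAS finds a feasible $\mathbf x$ with $Z(\mathbf x)\le(1+\varepsilon)Z^*$ in time polynomial in the input length and $1/\varepsilon$.

Problem (1) is due to Halman, Kellerer and Strusevich (2018), cited below as HKS. They consider two growth conditions, in which $r\ge1$ is a constant:

$$g_j(uy)\le u^r g_j(y)\quad\text{for all } j,\ y>0,\ u\ge1, \tag{G}$$

$$f_j(uy)\le u^r f_j(y)\quad\text{for all } j,\ y>0,\ u\ge1. \tag{F}$$

HKS state these for all $u>0$, but we need only $u\ge1$. Their Theorem 1 gives, under (G), an FPTAS with running time

$$O\Big(\frac{n^3}{\varepsilon^2}\log A_n\log Z^{UB}\Big).\tag{2}$$

Their Theorem 2 states, under (G) and (F) together, the running time

$$O\Big(\frac{n^2(\log Z^{UB}+\log A_n)\log d_n}{\varepsilon}\Big(\log\frac{n\log Z^{UB}}{\varepsilon}+\log\frac{n\log A_n}{\varepsilon}\Big)\Big).\tag{3}$$

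Their Theorem 3 states (3) under either condition alone.

We use the same model of computation. An arithmetic operation, including rounding to an integer, and an evaluation of $f_j$ or $g_j$ take constant time. Every non-zero cost is at least 1. HKS use this normalization implicitly, since their intervals for the objective pass from $[0,0]$ directly to 1. Without loss of generality, $r$ is an integer, $0<\varepsilon\le1$ and $d_n\le A_n$. In running times, $\log y$ stands for $\max\{1,\log_2y\}$.

The main result of this paper is that, under (G) alone, problem (1) has an FPTAS with running time

$$O\Big(\frac{n^2}{\varepsilon}\big(\log A_n+\log Z^{UB}\log d_n\big)\Big).\tag{4}$$

This is within both (2) and (3). One argument therefore proves Theorems 1 and 2 of HKS and the case (G) of their Theorem 3. The remaining case of their Theorem 3, in which only (F) holds, is false unless P = NP.

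Section 2 reviews earlier approaches. Section 3 contains the whole proof of the main result and uses no outside results. Section 4 treats the case in which only (F) holds, and Section 5 concludes.

## 2. Approaches to FPTAS design

A standard route to an FPTAS, going back to Ibarra and Kim (1975) and systematized by Woeginger (2000), is to thin out the states of a dynamic programming (DP) algorithm. The first scheme of HKS is of this type. Its states are pairs consisting of the left weight and the accumulated cost, and it keeps one state in each box of a two-dimensional geometric grid. The analysis follows an optimal chain of states and controls feasibility together with two coupled errors.

A second route applies when the DP value function is monotone in a single variable. Such a function is close to a step function with few steps. This is the basis of the $K$-approximation technique of Halman, Klabjan, Li, Orlin and Simchi-Levi (2014). Rounding the values to a geometric sequence and merging lists of steps are also used by Chan (2018) and by Henzinger, Neumann, Räcke and Schmid (2023).

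The second scheme of HKS takes this route, and its analysis has a gap. It approximates their Algorithm DPab, which for each $k$ and each capacity keeps only the cheapest assignment found for the first $k$ items. That algorithm is not exact. For an integer $L\ge2$, take

$$
n=2,\quad \alpha_1=d_1=d_2=L,\quad\alpha_2=1,
$$
$$
f_1(y)=2y,\quad g_1(y)=y,\quad f_2(y)=2L^2y,\quad g_2(y)=Ly .
$$

Both growth conditions hold with $r=1$. For every capacity, DPab leaves item 1, because $L<2L$. It then returns $\min\{L+2L^2,\ L+L(L+1)\}=L^2+2L$, whereas $\mathbf x=(1,0)$ is feasible and costs $3L$. This affects the published proofs of Theorems 2 and 3 of HKS, but not that of their Theorem 1.

We take the left weight as the state variable, as in the first scheme of HKS, and we borrow the handling of step functions from the second route. The additional ingredient is Lemma 1: in a *backward* recursion, division by a power of the state makes the value function monotone. Dividing by a weight function is a familiar way to make value functions bounded (Boyd, 1990). We have not found it used to obtain monotonicity for problem (1).

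## 3. Minimization problem: FPTAS by rounding the cost-to-go

Throughout this section we assume (G).

### 3.1. A DP formulation

Suppose that the left items among $1,\dots,k-1$ have total weight $t$. Leaving item $k$ costs $g_k(t+\alpha_k)$ and changes the left weight to $t+\alpha_k$. Taking it keeps the left weight at $t$, and we charge

$$
p_k(t)=\begin{cases}f_k(A_k-t),&\text{if } A_k-t\le d_k,\\ \infty,&\text{otherwise.}\end{cases}
$$

Since $d_1\le\dots\le d_n$, the first constraint that a vector violates always belongs to a taken item. Hence the total charge is $Z(\mathbf x)$ if $\mathbf x$ is feasible, and $\infty$ otherwise.

For a function $\varphi$ on $\{0,\dots,A_k\}$, define

$$
(T_k\varphi)(t)=\min\big\{p_k(t)+\varphi(t),\ \ g_k(t+\alpha_k)+\varphi(t+\alpha_k)\big\},\qquad t=0,\dots,A_{k-1}.\tag{5}
$$

Put $V_n=0$ and $V_{k-1}=T_kV_k$. Then $V_k(t)$ is the least total charge for items $k+1,\dots,n$, starting from left weight $t$. In particular, $V_0(0)=Z^*$. Also $V_k\le Z^{UB}$, because all remaining items can be left.

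The functions $V_k$ need not be monotone. Call a non-negative function $\varphi$ *tame* if $\varphi(t)/(t+1)^r$ is non-increasing in $t$.

**Lemma 1.** *If $\varphi$ is tame, then so is $T_k\varphi$.*

**Proof.** Sums and minima of tame functions are tame, so it suffices to check the terms in (5). The function $p_k$ is non-increasing and hence tame. For the two shifted terms, write

$$
\frac{g_k(t+\alpha_k)}{(t+1)^r}=\frac{g_k(t+\alpha_k)}{(t+\alpha_k)^r}\Big(\frac{t+\alpha_k}{t+1}\Big)^{r},\qquad
\frac{\varphi(t+\alpha_k)}{(t+1)^r}=\frac{\varphi(t+\alpha_k)}{(t+\alpha_k+1)^r}\Big(\frac{t+\alpha_k+1}{t+1}\Big)^{r}.
$$

All four factors are non-negative and non-increasing, by (G), the tameness of $\varphi$, and $\alpha_k\ge1$. □

### 3.2. FPTAS design and analysis

Put

$$K=1+\frac{\varepsilon}{2(r+2)n},\qquad\text{so that}\qquad K^{(r+2)n}\le e^{\varepsilon/2}\le1+\varepsilon .$$

Let $\langle v\rangle$ be $v$ rounded up to an integer power of $K$, with $\langle0\rangle=0$ and $\langle\infty\rangle=\infty$. Note that $\langle v\rangle=\langle v'\rangle$ implies $v\le Kv'$.

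The algorithm replaces $V_k$ by a function

$$\tilde V_k(t)=(t+1)^r\,w_k(t),$$

where $w_k$ is a step function, stored as the sorted list of its maximal intervals of constancy and their values.

**Algorithm EpsMin**

**Step 1.** Set $w_n=0$.

**Step 2.** For $k$ from $n$ down to 1 do:

- **(a)** Split $\{0,\dots,A_{k-1}\}$ into maximal intervals on which the four functions $\langle t+1\rangle$, $\langle p_k(t)\rangle$, $w_k(t)$ and $w_k(t+\alpha_k)$ are all constant.
- **(b)** On each such interval, with left endpoint $s$, give $w_{k-1}$ the value $\big\langle (T_k\tilde V_k)(s)/(s+1)^r\big\rangle$.

**Step 3.** Set $t_0=0$. For $k$ from 1 to $n$, evaluate $(T_k\tilde V_k)(t_{k-1})$. If the first term in (5) attains the minimum, set $x_k=1$ and $t_k=t_{k-1}$. Otherwise set $x_k=0$ and $t_k=t_{k-1}+\alpha_k$. Output $\mathbf x$.

**Lemma 2.** *For each $k$, $1\le k\le n$, the function $\tilde V_{k-1}$ is tame, and*

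$$T_k\tilde V_k\le\tilde V_{k-1}\le K^{r+2}\,T_k\tilde V_k.\tag{6}$$

**Proof.** We use downward induction, starting from the tame function $\tilde V_n=0$. By Lemma 1, $h=T_k\tilde V_k$ is tame. Step 2(b) thus samples the non-increasing function $h(t)/(t+1)^r$ at left endpoints and rounds upwards. So $w_{k-1}$ is non-increasing and lies above that function. This gives tameness and the first inequality.

Now let $t$ lie in the interval with left endpoint $s$. On this interval, $\tilde V_k(t)$, $\tilde V_k(t+\alpha_k)$ and $g_k(t+\alpha_k)$ are non-decreasing in $t$, and $p_k(s)\le Kp_k(t)$. Hence $h(s)\le Kh(t)$ by (5). Since also $t+1\le K(s+1)$, we get

$$\tilde V_{k-1}(t)\le K\Big(\frac{t+1}{s+1}\Big)^rh(s)\le K^{r+2}h(t).\qquad\square$$

**Theorem 1.** *For problem (1) under condition (G), Algorithm EpsMin is an FPTAS with running time (4).*

**Proof.** The operator $T_k$ preserves inequalities, and $T_k(c\varphi)\le c\,T_k\varphi$ for $c\ge1$. So (6) gives, by downward induction,

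$$V_k\le\tilde V_k\le K^{(r+2)(n-k)}V_k\le(1+\varepsilon)V_k.\tag{7}$$

In Step 3, the charge for item $k$ equals $(T_k\tilde V_k)(t_{k-1})-\tilde V_k(t_k)$. By (6), this is at most $\tilde V_{k-1}(t_{k-1})-\tilde V_k(t_k)$. Summing over $k$, the total charge is at most $\tilde V_0(0)\le(1+\varepsilon)Z^*$. It is finite, so $\mathbf x$ is feasible and $Z(\mathbf x)\le(1+\varepsilon)Z^*$.

We turn to the running time. The non-zero values of $V_k$ lie in $[1,Z^{UB}]$. By (7), those of $w_k$ lie in $[(A_n+1)^{-r},\,2Z^{UB}]$. Tabulate the powers of $K$ between $(A_n+1)^{-r}$ and $2\max\{Z^{UB},A_n+1\}$. Their number is

$$M=O\Big(\frac n\varepsilon\big(\log A_n+\log Z^{UB}\big)\Big).$$

The four functions in Step 2(a) are monotone, and their values other than $0$ and $\infty$ are in the table. So each has $O(M)$ steps, which are found as follows.

- The steps of $w_k(t)$ and $w_k(t+\alpha_k)$ are read from the stored list.
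- The steps of $\langle t+1\rangle$ start at $0$ and at the points $\lfloor K^i\rfloor$, $i\ge0$.
- The function $\langle p_k\rangle$ is infinite for $t<A_k-d_k$. On the remaining points, at most $d_k$ in number, it has $O(\frac n\varepsilon\log Z^{UB})$ possible values $v$. For each $v$, a binary search finds the first $t$ with $p_k(t)\le v$ in $O(\log d_n)$ time.

Merging the four sorted lists takes $O(M)$ time and supplies the values of $w_k$ needed in Step 2(b). The numbers to be rounded there come in non-increasing order, so one pass through the table rounds them all. Step 3 takes $O(M)$ time per item. The total is $O\big(n(M+\frac n\varepsilon\log Z^{UB}\log d_n)\big)$, which is (4). □

Bound (4) is clearly within (3). Since $d_n\le A_n$, it is also $O(\frac{n^2}{\varepsilon}\log A_n\log Z^{UB})$, which improves (2) by a factor of $n/\varepsilon$.

## 4. Only condition (F) holds

Condition (G) enters the proof only through Lemma 1. A standard gap reduction shows that it can be neither dropped nor replaced by (F).

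**Theorem 2.** *Let $\rho\ge1$ be a constant. Unless P = NP, problem (1) with arbitrary non-decreasing functions $g_j$ has no polynomial-time $\rho$-approximation algorithm. This holds even if all $f_j$ are zero, so that (F) is satisfied.*

**Proof.** We use the NP-complete problem PARTITION (Garey & Johnson, 1979): given positive integers $e_1,\dots,e_m$ with sum $2E$, decide whether some subset has sum $E$.

Put $n=m+1$, $\alpha_j=e_j$ for $j\le m$, $\alpha_n=E+1$, and $d_k=E$ for all $k$. Let all cost functions be zero, except

$$
g_n(y)=\begin{cases}1,&\text{if } y\le 2E+1,\\ \lfloor\rho\rfloor+1,&\text{otherwise.}\end{cases}
$$

Item $n$ must be left. A feasible solution with taken weight $a\le E$ therefore costs $g_n(3E+1-a)$. This is 1 if $a=E$ and exceeds $\rho$ otherwise. So a $\rho$-approximate solution has cost 1 exactly when the required subset exists. □

Unless P = NP, this refutes the case of Theorem 3 of HKS in which only (F) holds. Under the same assumption, it gives a negative answer to their closing question of whether an FPTAS exists for general non-decreasing costs.

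## 5. Conclusion

Under (G), the cost-to-go of problem (1) divided by $(t+1)^r$ is monotone. Rounding this one function of one variable gives an FPTAS within both running time bounds of HKS. The proof needs no two-dimensional grid, no tracking of an optimal chain of states, and no calculus of approximations.

We have not considered the variants of problem (1) in Sections 5.2–5.4 of HKS. Bound (4) is not strongly polynomial, and it would be interesting to remove its dependence on $A_n$, $d_n$ and $Z^{UB}$.
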